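# ON THE CONVERGENCE OF PANG'S HYBRID METHOD FOR ASYMMETRIC POSITIVE DEFINITE SPATIAL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Pang's hybrid method is a block successive overrelaxation scheme for a linear complementarity problem with matrix $P^TAP$, where $P$ has one diagonal block for each of $m\ge2$ commodities. Pang proved its convergence for symmetric positive definite $A$. We allow $A$ to be any positive definite matrix with symmetric diagonal blocks; in the spatial models these blocks are always symmetric. Let $\sigma$ measure the skew part of $A$ relative to its symmetric part. We show that on a feasible problem the unaltered method approaches the solution set geometrically whenever the relaxation parameter satisfies
$$0<\bar\omega<\frac{2}{1+\max\{\sigma,\sigma^2\}\cot(\pi/2m)} .$$
For $\sigma=0$ this is Pang's range. Among bounds depending only on $m$ and $\sigma$, it is the best possible for $\sigma\le1$, and it is within a factor of 20 of the best possible for every $\sigma$.

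**Key Words.** Block successive overrelaxation, Asymmetric linear complementarity problem, Spatial equilibrium, Relaxation parameter, Geometric convergence, Cycling.

## 1. INTRODUCTION

Multi-commodity spatial equilibrium problems are commonly solved one commodity at a time. In [14], Pang cast the transportation and transshipment models as one structured linear complementarity problem and applied to it the modified block successive overrelaxation (SOR) method of [4]. His main theorem gives convergence for every relaxation parameter in $(0,2)$ when the regional supply and demand matrices are symmetric positive definite. Symmetry is a strong economic restriction: the quantity of one commodity must affect the price of a second exactly as the quantity of the second affects the price of the first.

The purpose of this paper is to remove that restriction without changing the method. We retain positive definiteness and give an explicit range of relaxation parameters, determined by the number of commodities and one measure $\sigma$ of asymmetry. The range is never empty, does not depend on the network or on the conditioning of the matrices, and equals $(0,2)$ in the symmetric case. For $\sigma\le1$ we show that it cannot be extended to any larger upper limit. For $\sigma>1$ we determine that limit only up to a constant factor.

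The symmetric case is now well understood. Luo and Tseng [11, 12] proved convergence of the iterates, and a linear rate, for regular splittings. Sun and Ye [18] studied the worst case of the Gauss-Seidel method, and Park [16] recently characterized the exact contraction factor for composite quadratic problems. These analyses follow the decrease of an objective function, which the asymmetric problem lacks. Without symmetry, the standard results for relaxation and best-response schemes [1, 6, 15, 17] impose dominance or contraction conditions. Such conditions exclude many symmetric positive definite matrices and so do not contain Pang's theorem. Monotone problems can also be treated by other algorithms, such as descent on a gap function [7], asymmetric projection [19] and modified cyclic schemes [20]. For SOR applied to asymmetric linear equations, see [3]. We know of no earlier sharp range for the asymmetric complementarity problem.

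Our proof replaces the objective function by inequalities linking all pairs of iterates. This is the multiplier technique of Zames and Falb [22] and Willems and Brockett [21], which was applied to optimization algorithms in [10]. We combine it with the continuation argument of Megretski and Rantzer [13]. The new ingredients are a sharp inequality for the block triangular parts of an asymmetric matrix and two multipliers fitted to it. One of them also absorbs the varying step lengths of the hybrid method. Cycles on the roots of unity, used in Section 5, were employed for the heavy-ball method in [8].

## 2. THE ASYMMETRIC PROBLEM

The unified formulation of [14] is the linear complementarity problem
$$w=r+P^Ts+P^TAPz\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{2.1}$$
Here $P=\operatorname{diag}(P_1,\dots,P_m)$ with $m\ge2$, and $A=(A_{jl})$ is partitioned accordingly. The $P_j$ are arbitrary real matrices. The problem is *feasible* if some $z\ge0$ gives $w\ge0$. Put
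$$H=\tfrac12(A+A^T),\qquad S=\tfrac12(A-A^T),\qquad D=\operatorname{diag}(A_{11},\dots,A_{mm}).$$
We assume throughout that

**(A)** $H$ is positive definite and each $A_{jj}$ is symmetric.

In the two spatial models each $A_{jj}$ is diagonal, so the second requirement is automatic. With $|\cdot|$ denoting the Euclidean or spectral norm, define
$$\sigma(A)=|H^{-1/2}SH^{-1/2}|,\qquad \mu(A)=\lambda_{\min}(D^{-1/2}HD^{-1/2})\in(0,1],\qquad \chi=\cot\frac{\pi}{2m}\ge1 .$$
Thus $\sigma(A)$ is the constant of angle-boundedness [2]: it is the least $\sigma$ with $|\operatorname{Im}v^*Av|\le\sigma\operatorname{Re}v^*Av$ for all complex $v$.

Besides symmetry, Theorem 5 of [14] assumes that none of the systems
$$0\le v_j\ne0,\qquad P_jv_j=0,\qquad r_j^Tv_j\le0\qquad(j=1,\dots,m) \tag{2.2}$$
has a solution. The following standard lemma shows that this implies feasibility. It is also valid for a single block.

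**Lemma 1.** Problem (2.1) is solvable if and only if it is feasible, and this holds if and only if no $v\ge0$ satisfies $Pv=0$ and $r^Tv<0$. If $z^*$ is a solution with slack $w^*$, the solution set is
$$Z^*=\{z\ge0:\ Pz=Pz^*,\ (w^*)^Tz=0\}. \tag{2.3}$$

**Proof.** The matrix $M=P^TAP$ is positive semidefinite, and a feasible complementarity problem with such a matrix is solvable [5]. If $w$ is a feasible slack, $v\ge0$ and $Pv=0$, then $r^Tv=w^Tv\ge0$. If the problem is infeasible, Farkas' lemma gives $v\ge0$ with $v^TM\le0$ and $v^T(r+P^Ts)<0$. Then $v^TMv\le0$, so $Pv=0$ and $r^Tv<0$. Finally, two solutions satisfy $(z-z^*)^T(w-w^*)\le0$. This forces $Pz=Pz^*$ and $w=w^*$, and (2.3) follows. Q.E.D.

Replacing $P$, $A$, $s$ by $D^{1/2}P$, $D^{-1/2}AD^{-1/2}$, $D^{-1/2}s$ changes neither the problem, nor $\sigma(A)$ and $\mu(A)$, nor the iterates studied below. In all proofs we therefore take
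$$A=I+L+U,$$
with $L$ and $U$ strictly block lower and upper triangular. We fix a number $\sigma\ge\sigma(A)$.

## 3. SOME BASIC INEQUALITIES

From now on $i$ denotes the imaginary unit. For $0<\theta<\pi/2$ put
$$x=1-\frac{2\theta}{\pi},\qquad c_+=\cot\frac{\theta}{m},\qquad c_-=\cot\frac{\pi-\theta}{m},\qquad X=\frac{c_+-c_-}{2},\qquad Y=\frac{c_++c_-}{2}.$$
Then $0<x<1$ and $0<X<Y$.

**Lemma 2.** Let $Q$ be the Hermitian $m$ by $m$ matrix with entries $Q_{jl}=\cot\theta+i\operatorname{sgn}(j-l)$. If $m\nu-\theta$ is an integer multiple of $\pi$, then
$$\sum_{l=1}^mQ_{jl}\,e^{2i\nu(l-j)}=\cot\nu\qquad(j=1,\dots,m). \tag{3.1}$$
Consequently, the eigenvalues of $Q$ lie in $[-c_-,c_+]$.

**Proof.** The entries below the diagonal equal $e^{i\theta}/\sin\theta$ and those above it equal $e^{-i\theta}/\sin\theta$. Since $e^{2im\nu}=e^{2i\theta}$, the sum in (3.1) is
$$\cot\theta+\frac{e^{-i\theta}}{\sin\theta}\sum_{h=1}^{m-1}e^{2i\nu h}=\cot\theta+\frac{\sin(\theta-\nu)}{\sin\theta\sin\nu}=\cot\nu .$$
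The choices $\nu=(\theta+h\pi)/m$ with $0\le h<m$ give $m$ distinct eigenvalues. The largest is $c_+$ and the smallest is $-c_-$. Q.E.D.

The response of one SOR sweep to an oscillating sequence is described by the matrix
$$F(\theta)=L-U-i\cot\theta\,A .$$

**Proposition 3.** For every $t\ge0$ and every complex vector $v$,
$$\operatorname{Re}\big[(1+it)\,v^*F(\theta)v\big]\ge-R(t)|v|^2,\qquad\text{where } R(t)=\max\{tc_-,\ \sigma Y-tX\}. \tag{3.2}$$
Moreover, $|A|$, $|L|$ and $|U|$ are at most $m(1+\sigma)$.

**Proof.** Let $A^\pm=\frac12(H\mp iS/\sigma)$, or $A^\pm=H/2$ if $\sigma=0$. These matrices are Hermitian positive semidefinite, their diagonal blocks equal $I/2$, and
$$A=(1+i\sigma)A^++(1-i\sigma)A^- .$$
Every block of $A^\pm$ has norm at most $1/2$. Hence $|A_{jl}|\le1+\sigma$, which gives the last assertion.

Let $|v|=1$. The $m$ by $m$ matrices $\Gamma^\pm=(v_j^*A^\pm_{jl}v_l)$ are positive semidefinite with trace $1/2$. By Lemma 2, the real numbers $q_\pm=\sum_{j,l}Q_{jl}\Gamma^\pm_{jl}$ lie in $[-c_-/2,\,c_+/2]$. The $(j,l)$ block of $F(\theta)$ is $-iQ_{jl}A_{jl}$, so
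$$v^*F(\theta)v=-i\big[(1+i\sigma)q_++(1-i\sigma)q_-\big].$$
The left side of (3.2) therefore equals $(t+\sigma)q_++(t-\sigma)q_-$. If $t\ge\sigma$, this is at least $-tc_-$. If $t<\sigma$, it is at least $-\frac12(t+\sigma)c_--\frac12(\sigma-t)c_+=-(\sigma Y-tX)$. Q.E.D.

We shall use two choices of $t$, one for overrelaxation and one for underrelaxation.

**Lemma 4.**

(a) If $\sigma\chi<b<1$ and $t=\frac32\sigma x$, then $R(t)+\frac14(1-b)t^2\le\sigma\chi$.

(b) If $\gamma=\arctan2\sigma$ and $t=\tan\gamma x$, then $R(t)\le\chi\max\{\sigma,\sigma^2\}$.

**Proof.** Put $\varphi=\pi/(2m)\le\pi/4$ and $\xi=\tan(\varphi x)/\tan\varphi$. Convexity of the tangent gives $\pi x/4\le\xi\le x$. Since $c_\pm=\cot(\varphi\mp\varphi x)$, the addition formula gives
$$X=(\chi+\chi^{-1})\frac{\xi}{1-\xi^2},\qquad Y=\chi+\xi X .$$
Using convexity once more for $c_-$, we obtain
$$c_-\le\frac{\chi}{1+x},\qquad x\le X\le\frac{2\chi x}{1-x^2},\qquad \sigma Y-tX\le\sigma\chi+(\sigma x-t)X. \tag{3.3}$$

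(a) Since $\sigma<b$, we have $(1-b)\sigma\le\frac14$, and so $\frac14(1-b)t^2\le\frac9{64}\sigma x^2$. By (3.3),
$$tc_-\le\tfrac34\sigma\chi,\qquad \sigma Y-tX\le\sigma\chi-\tfrac12\sigma x^2 .$$
Adding $\frac9{64}\sigma x^2$ to either bound gives at most $\sigma\chi$.

(b) By convexity $t\le2\sigma x$, so $tc_-\le\sigma\chi$. Put $T=t/x$, and note that $T\ge\gamma$. If $T\ge\sigma$, then (3.3) gives $\sigma Y-tX\le\sigma\chi$. This covers all $\sigma\le1$, because then $\gamma\ge\sigma\arctan2\ge\sigma$ by concavity.

There remains the case $T<\sigma$, in which $\sigma>1$ and $T\ge\arctan2>1.1$. The function $u\cot u+u^2/2$ has derivative $\cot u\,(1-u\cot u)\ge0$ on $(0,\pi/2)$. Comparing its values at $\gamma x$ and $\gamma$ gives
$$\frac1T\le\frac1{2\sigma}+\frac\gamma2(1-x^2)\le\frac1{2T}+0.8\,(1-x^2).$$
Hence $x^2/(1-x^2)\le1.6T-1$, and by (3.3),
$$\sigma Y-tX\le\chi\big[\sigma+2(\sigma-T)(1.6T-1)\big].$$
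The bracket equals $\sigma^2-(\sigma-1.6T+0.5)^2-(0.64T^2-0.4T-0.25)$, which is less than $\sigma^2$ for $T>1.1$. Q.E.D.

We now turn to sequences. For real square-summable vector sequences indexed by the integers, write $\langle u,v\rangle=\sum_k(u^k)^Tv^k$ and $\|u\|^2=\langle u,u\rangle$. With $\zeta=e^{2i\theta}$ and $\hat u=\sum_ku^k\zeta^{-k}$, Parseval's identity and conjugate symmetry give
$$\langle u,v\rangle=\frac2\pi\int_0^{\pi/2}\operatorname{Re}(\hat v^*\hat u)\,d\theta. \tag{3.4}$$
Call $\Pi(\zeta)=\sum_h\pi_h\zeta^h$ a *multiplier* if its coefficients are real and absolutely summable, $\pi_h\le0$ for $h\ne0$, and $\sum_h\pi_h=0$. The next lemma is the inequality of [21, 22] in the form suited to (2.1).

**Lemma 5.** Let $z^*,w^*\ge0$ be complementary. For each integer $k$, let $\bar z^k\ge0$ and $\bar w^k=w^*+P^Tg^k\ge0$ be complementary, and put $\bar y^k=P(\bar z^k-z^*)$. Then
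$$0\le(w^*)^T\bar z^k\le-(g^k)^T\bar y^k. \tag{3.5}$$
If $g$ and $\bar y$ are square-summable, $\Pi$ is a multiplier and $v^k=\sum_h\pi_h\bar y^{k+h}$, then $\langle g,v\rangle\le0$.

**Proof.** Put $c^k=(w^*)^T\bar z^k\ge0$. The inequality $(\bar w^k)^T(z^*-\bar z^k)\ge0$ gives (3.5). Under the additional hypothesis, (3.5) shows that $\{c^k\}$ is summable. Next,
$$0\le(\bar w^k)^T(\bar z^{k+h}-\bar z^k)=c^{k+h}-c^k+(g^k)^T(\bar y^{k+h}-\bar y^k).$$
Summation over $k$ cancels the terms in $c$. Multiply the result by $\pi_h\le0$ and sum over $h\ne0$. Q.E.D.

## 4. THE HYBRID METHOD

We recall the algorithm of [14], leaving out its stopping test.

**Algorithm**

**Step 0.** Choose $z^0\ge0$ and $\bar\omega\in(0,2)$. Set $k=0$.

**Step 1.** For $j=1,\dots,m$ in turn, find any solution $z_j^{k+1/2}$ of the single-commodity problem
$$w_j=r_j+P_j^T\Big(s_j+\sum_{l<j}A_{jl}P_lz_l^{k+1}+\sum_{l>j}A_{jl}P_lz_l^k+A_{jj}P_jz_j\Big)\ge0,\quad z_j\ge0,\quad w_j^Tz_j=0, \tag{4.1}$$
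and put
$$z_j^{k+1}=z_j^k+\omega_j^k(z_j^{k+1/2}-z_j^k), \tag{4.2}$$
where $\omega_j^k$ is the largest number not exceeding $\bar\omega$ that keeps $z_j^{k+1}\ge0$.

**Step 2.** Increase $k$ by one and repeat Step 1.

Note that $\omega_j^k=\bar\omega$ if $\bar\omega\le1$, while $1\le\omega_j^k\le\bar\omega$ otherwise. Our main result is the following.

**Theorem 6.** Suppose that (A) holds, that $\sigma(A)\le\sigma$ and $\mu(A)\ge\mu>0$, and that (2.1) is feasible. Let $z^*$ be a solution, and let
$$0<\bar\omega<\frac{2}{1+\max\{\sigma,\sigma^2\}\cot(\pi/2m)}. \tag{4.3}$$
Then every subproblem is solvable, and the following hold however their solutions are chosen.

(a) There is a constant $K>1$, depending only on $m,\sigma,\mu$ and $\bar\omega$, such that
$$|D^{1/2}P(z^k-z^*)|\le K(1-K^{-2})^{k/2}\,|D^{1/2}P(z^0-z^*)|\qquad(k\ge0).$$

(b) The distance from $z^k$ to $Z^*$ tends to zero geometrically. In particular, every limit point of $\{z^k\}$ solves (2.1).

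(c) If the systems (2.2) are inconsistent, then $\{z^k\}$ is bounded.

The case $\sigma=0$ contains Theorem 5 and Proposition 6 of [14]. The Gauss-Seidel value $\bar\omega=1$ satisfies (4.3) exactly when $\sigma<\tan(\pi/2m)$.

For the proof we place the algorithm in a family of perturbed iterations. Put $b=2/\bar\omega-1$, so that (4.3) reads
$$b>\chi\max\{\sigma,\sigma^2\}.$$
Let $w^*$ be the slack of $z^*$, and write $y^k=P(z^k-z^*)$ and $y^{k+1/2}=P(z^{k+1/2}-z^*)$.

For $0\le\lambda\le1$, a *$\lambda$-run with errors $e^0,e^1,\dots$* consists of nonnegative vectors $z^k,z^{k+1/2}$ ($k\ge0$) that obey the rule (4.2) and for which
$$w^{k+1/2}=w^*+P^Tg^k,\qquad g^k=y^{k+1/2}+\lambda(Ly^{k+1}+Uy^k)+e^k \tag{4.4}$$
defines a nonnegative vector complementary to $z^{k+1/2}$. The algorithm generates precisely the 1-runs with zero errors.

For each block, these conditions form a problem of type (2.1) with $w_j^*\ge0$ in the role of $r$. By Lemma 1 it is solvable. Thus the algorithm is well defined, and any finite part of a $\lambda$-run can be continued with zero errors.

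**Lemma 7.** Under the hypotheses of Theorem 6, there is a constant $K>1$, depending only on $m,\sigma,\mu,\bar\omega$, such that every $\lambda$-run for which $e$ and $y=(y^0,y^1,\dots)$ are square-summable satisfies
$$\|y\|\le K(|y^0|+\|e\|).$$

**Proof.** The matrix $(1-\lambda)I+\lambda A$ satisfies (A) with the same bounds $\sigma$ and $\mu$. Renaming it $A$, we may take $\lambda=1$ in (4.4). Below, $C$ denotes various constants depending only on $m,\sigma,\mu,\bar\omega$.

Let $B^k$ be block diagonal with blocks $b_j^kI$, where $b_j^k=2/\omega_j^k-1$. By (4.2) and (4.4),
$$\begin{aligned}2y^{k+1/2}&=y^{k+1}+y^k+B^k(y^{k+1}-y^k),\\ 2g^k&=A(y^{k+1}+y^k)+(B^k+L-U)(y^{k+1}-y^k)+2e^k.\end{aligned} \tag{4.5}$$
We first absorb the starting vector into the errors. Let $\rho=\max\{1-\bar\omega,0\}$ and $\eta^k=y^{k+1}-\rho^{k+1}y^0$ for $k\ge0$. For $k<0$ let $\eta^k=g^k=0$ and $B^k=bI$. Put $d^k=\eta^k-\eta^{k-1}$. Then for all integers $k$,
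$$2g^k=\big[A(\eta^k+\eta^{k-1})+(L-U)d^k\big]+B^kd^k+f^k. \tag{4.6}$$
Here $f^k=0$ for $k<0$, and $|f^k|\le2|e^k|+C\rho^k|y^0|$ for $k\ge0$, with $0^0=1$. Hence $\|f\|\le C(|y^0|+\|e\|)$. Because $(1+\zeta^{-1})/(1-\zeta^{-1})=-i\cot\theta$, the sequence in brackets has transform $F(\theta)\hat d$.

We claim that
$$\|d\|^2\le C\|f\|\,\|\eta\|. \tag{4.7}$$
In both cases below we apply Lemma 5, taking $\bar z^k=z^*$ for $k<0$.

*Case 1: $\bar\omega>1$.* Here $\rho=0$, $\sigma\chi<b<1$ and $b\le b_j^k\le1$. If a component of $w_j^{k+1/2}$ is positive, the same component of $z_j^{k+1/2}$ vanishes. That of $z_j^{k+1}$ is then nonpositive by (4.2), and hence zero. So $w^{k+1/2}$ is also complementary to $z^{k+1}$, and we may take $\bar z^k=z^{k+1}$ and $\bar y=\eta$.

Let $\varepsilon=3\sigma/2<\pi$, $t=\varepsilon x$ and
$$\Pi=(1-\zeta^{-1})(1-it).$$
From the Fourier series $\sum_{h\ne0}\zeta^h/h=i\pi x$, valid for $0<\theta<\pi$, we find
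$$\pi_0=1+\frac\varepsilon\pi,\qquad \pi_{-1}=-1+\frac\varepsilon\pi,\qquad \pi_h=-\frac{\varepsilon}{\pi h(h+1)}\quad(h\ne0,-1).$$
Thus $\Pi$ is a multiplier. The sequence $v$ of Lemma 5 equals $d+u$, where $\hat u=-it\hat d$. By (3.4), $\langle d,u\rangle=0$. Also $(d_j^k)^T(d_j^k+u_j^k)\ge-\frac14|u_j^k|^2$ for each $j$ and $k$. Therefore
$$\sum_k(B^kd^k)^Tv^k=b\|d\|^2+\sum_{k,j}(b_j^k-b)(d_j^k)^T(d_j^k+u_j^k)\ge b\|d\|^2-\frac{1-b}4\|u\|^2 .$$
Combining this with (4.6), Proposition 3 and Lemma 4(a), we get
$$\langle2g-f,v\rangle\ge\frac2\pi\int_0^{\pi/2}\Big[b-R(t)-\frac{1-b}4t^2\Big]|\hat d|^2\,d\theta\ge(b-\sigma\chi)\|d\|^2 .$$
Since $\langle g,v\rangle\le0$ and $\|v\|\le C\|\eta\|$, (4.7) follows.

*Case 2: $\bar\omega\le1$.* Here $B^k=bI$ and $\rho=1-\bar\omega$. Take $\bar z^k=z^{k+1/2}$, so that $\bar y^k=(\eta^k-\rho\eta^{k-1})/\bar\omega$ for all $k$. Let $\gamma=\arctan2\sigma$, $p=1-2\gamma/\pi\in(0,1]$ and
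$$\Pi=(1-\zeta^{-1})^p(1-\rho\zeta).$$
In the binomial series $(1-\zeta^{-1})^p=1-\sum_{h\ge1}a_h\zeta^{-h}$ we have $a_1=p$ and $a_{h+1}=a_h(h-p)/(h+1)$. The $a_h$ are nonnegative, nonincreasing and sum to one. The coefficients of $\Pi$ are
$$\pi_1=-\rho,\qquad \pi_0=1+\rho p,\qquad \pi_{-h}=\rho a_{h+1}-a_h\le0\quad(h\ge1),$$
with all others zero. So $\Pi$ is a multiplier.

Since $1-\zeta^{-1}=2\sin\theta\,e^{i\pi x/2}$, the sequence $v$ of Lemma 5 has transform
$$\hat v=\bar\omega^{-1}|1-\rho\zeta|^2(1-\zeta^{-1})^{p-1}\hat d=W(\theta)(1-it)\hat d,$$
where $t=\tan\gamma x$ and
$$W(\theta)=\bar\omega^{-1}|1-\rho\zeta|^2(2\sin\theta)^{p-1}\cos\gamma x\ \ge\ \tfrac12\bar\omega\cos\gamma .$$
By (4.6), Proposition 3 and Lemma 4(b),
$$\langle2g-f,v\rangle\ge\frac2\pi\int_0^{\pi/2}W(\theta)\,[b-R(t)]\,|\hat d|^2\,d\theta\ge\tfrac12\bar\omega\cos\gamma\,\big(b-\chi\max\{\sigma,\sigma^2\}\big)\|d\|^2 .$$
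This gives (4.7) as before.

In both cases $\bar y=\eta+(\rho/\bar\omega)d$, and $\langle g,\bar y\rangle\le0$ by (3.5). Moreover $\|g-A\eta\|\le C(\|d\|+\|f\|)$ by (4.6), and $\|d\|\le2\|\eta\|$. Hence
$$\mu\|\eta\|^2\le\langle A\eta,\eta\rangle\le C(\|d\|+\|f\|)\|\eta\| .$$
With (4.7) this gives $\|\eta\|\le C\|f\|^{1/2}\|\eta\|^{1/2}+C\|f\|$, and so $\|\eta\|\le C\|f\|$. Finally, $\|y\|\le\|\eta\|+C|y^0|$. Q.E.D.

**Proof of Theorem 6.** Lemma 7 presupposes that $y$ is square-summable, and we establish this by continuation in $\lambda$. Call $\lambda$ *stable* if every $\lambda$-run with square-summable errors has square-summable $y$.

For $\lambda=0$, (3.5) applied to $z^{k+1/2}$ gives $|y^{k+1/2}|\le|e^k|$. Thus $|y^{k+1}|\le|1-\bar\omega|\,|y^k|+2|e^k|$, and $0$ is stable.

Suppose that $\lambda$ is stable, and write $\|\cdot\|_N$ for the norm over the indices $0,\dots,N$. Any $\lambda$-run can be stopped at $z^N$ and continued with zero errors. Lemma 7 applies to the continued run, so the original one satisfies
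$$\|y\|_N\le K(|y^0|+\|e\|_{N-1}).$$
A $\lambda'$-run with errors $e^k$ is a $\lambda$-run with errors $e^k+(\lambda'-\lambda)(Ly^{k+1}+Uy^k)$. It therefore satisfies
$$\|y\|_N\le K(|y^0|+\|e\|)+2m(1+\sigma)K\,|\lambda'-\lambda|\,\|y\|_N .$$
If $4m(1+\sigma)K|\lambda'-\lambda|\le1$, this bounds $\|y\|_N$ independently of $N$, and $\lambda'$ is stable. The permitted increment does not depend on $\lambda$. Hence $1$ is stable.

Now apply Lemma 7 to the algorithm restarted at $z^k$. The tails $T_k=\sum_{h\ge k}|y^h|^2$ satisfy $T_k\le K^2|y^k|^2=K^2(T_k-T_{k+1})$. Consequently
$$|y^k|^2\le T_k\le(1-K^{-2})^kT_0\le K^2(1-K^{-2})^k|y^0|^2,$$
which is (a).

By (4.5), $y^{k+1/2}$ and $g^k$ also decay geometrically. By (3.5), so does $(w^*)^Tz^{k+1/2}$. Since
$$0\le(w^*)^Tz^{k+1}\le|1-\bar\omega|\,(w^*)^Tz^k+2(w^*)^Tz^{k+1/2},$$
the same is true of $(w^*)^Tz^k$. Hoffman's theorem [9] states that for each matrix $E$ there is a constant $C_E$ with
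$$\operatorname{dist}\big(z,\{v\ge0:Ev=a\}\big)\le C_E|Ez-a| \tag{4.8}$$
for all $z\ge0$ and all $a$ for which the set is nonempty. Applied to (2.3), it gives (b).

A recession direction $v$ of $Z^*$ satisfies $v_j\ge0$, $P_jv_j=0$ and $r_j^Tv_j=(w_j^*)^Tv_j=0$ for every $j$. If the systems (2.2) are inconsistent, then $v=0$. So $Z^*$ is bounded, and (c) follows from (b). Q.E.D.

The flows $z^k$ themselves converge under a simple rule for choosing among the solutions of a subproblem.

**Proposition 8.** In the setting of Theorem 6, let $z_j^{k+1/2}$ always be the solution of (4.1) nearest to $z_j^k$. Then $\{z^k\}$ converges geometrically to a solution of (2.1).

**Proof.** By Lemma 1 and (4.4), the solutions of (4.1) are the vectors $v\ge0$ with $P_jv=P_jz_j^{k+1/2}$ and $(w_j^*)^Tv=(w_j^*)^Tz_j^{k+1/2}$. The matrix of this system does not depend on $k$. Its residual at $z_j^k$ decays geometrically, by the preceding proof. By (4.8), so does $|z_j^{k+1/2}-z_j^k|$, and hence $|z^{k+1}-z^k|$. The limit is a solution by Theorem 6(b). Q.E.D.

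For the two spatial models we obtain the following extension of Theorem 7 of [14].

**Theorem 9.** Consider the transportation or the transshipment model of [14] with $m\ge2$ commodities and positive transportation costs. Suppose that all the $m$ by $m$ regional supply and demand matrices are positive definite, though not necessarily symmetric. Let $\sigma$ be the largest value of $\sigma(\cdot)$ among them, and let $\mu$ be the smallest value of $\mu(\cdot)$, computed with scalar blocks. If (4.3) holds, then $\{z^k\}$ is bounded and approaches the set of equilibrium flows geometrically. Theorem 6(a) holds with a constant $K(m,\sigma,\mu,\bar\omega)$, whatever the number of regions.

**Proof.** The reduction of the models to (2.1) in [14, Sections 2 and 3] makes no use of symmetry. Up to a simultaneous permutation of rows and columns, $A$ is the direct sum of the regional matrices, and each $A_{jj}$ is diagonal. Thus (A) holds with $\sigma(A)=\sigma$ and $\mu(A)=\mu$. In the transshipment model $r>0$. In the transportation model each $P_j$ is nonnegative and has no zero column. In either case the systems (2.2) are inconsistent, so Lemma 1 and Theorem 6 apply. Q.E.D.

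## 5. EXAMPLES OF CYCLING

We now show that the upper limit in (4.3) cannot be raised when $\sigma\le1$, and that the term $\sigma^2$ is needed when $\sigma$ is large.

**Theorem 10.** Let $m\ge2$, $\sigma>0$ and
$$\frac{2}{1+\max\{\sigma,\sigma^2/20\}\cot(\pi/2m)}<\bar\omega<2 .$$
Then there are a problem (2.1), satisfying (A) with $\sigma(A)\le\sigma$ and $r>0$, and a starting vector for which every subproblem has a unique solution and $|P(z^k-z^*)|$ is a positive constant. In particular, no limit point of $\{z^k\}$ is a solution.

**Proof.** Let $\mathbf 1$ denote a vector of ones. By hypothesis, either $b<\sigma\chi$ or $\sigma\chi\le b<\sigma^2\chi/20$.

*Case 1: $b<\sigma\chi$.* We use scalar blocks. Put $\kappa=b/(\sigma\chi)\in(0,1)$ and
$$a(h)=\cos\frac{\pi h}m-\sigma\sin\frac{\pi h}m,\qquad A^0_{jl}=a(j-l),\qquad A=(1-\kappa)I+\kappa A^0 .$$
If $V$ has columns $(\cos(\pi j/m),\sin(\pi j/m))^T$, then
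$$A^0=V^T\begin{pmatrix}1&\sigma\\-\sigma&1\end{pmatrix}V .$$
So $A$ has unit diagonal, is positive definite, and satisfies $\sigma(A)\le\sigma$. Since $a(h+m)=-a(h)$,
$$(L-U)\mathbf 1=\kappa\sum_{h=1}^{m-1}a(h)\,\mathbf 1=-\kappa\sigma\chi\mathbf 1=-b\mathbf 1 .$$
Take $P=I$, $r=\mathbf 1$, $z^*=(1+b)\mathbf 1$ and $s=-r-Az^*$, so that $w^*=0$. The positive vectors
$$z^k=z^*+(-1)^k\mathbf 1,\qquad z^{k+1/2}=z^*-(-1)^kb\mathbf 1$$
satisfy (4.2) with $\omega_j^k=\bar\omega$, and they give $g^k=0$. The subproblems are uniquely solvable, so these are the iterates.

*Case 2: $\sigma\chi\le b<\sigma^2\chi/20$.* Here $\sigma>20$, $b>20$ and $\bar\omega<1$. Since $\chi\le2m/\pi$, we also have $b<m\sigma^2/30$. Put
$$\theta_0=\max\{4/\sigma,\sqrt{2/b}\},\qquad n=\lfloor\pi/\theta_0\rfloor\ge3,\qquad \theta=\pi/n\in[\theta_0,\tfrac43\theta_0].$$
Using $m\ge2$, we find $b\theta_0\le m\sigma\max\{2/15,\,1/\sqrt{30}\}\le3m\sigma/16$, so that $4b\theta\le m\sigma$. On the other hand,
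$$2Y=\frac{\sin(\pi/m)}{\sin(\theta/m)\,\sin((\pi-\theta)/m)}\ge\frac m\theta .$$
Hence $\sigma Y\ge2b$. The complex number
$$G=\frac{\sigma Y-b+iX}{b-i\cot\theta}$$
therefore satisfies
$$0<\arg G<\frac2\sigma+\frac1{b\theta}\le\theta. \tag{5.1}$$

Identify $\mathbb R^2$ with $\mathbb C$, so that each complex entry represents a real 2 by 2 block. Let $\nu_1=\theta/m$, $\nu_2=(\theta-\pi)/m$ and
$$A^0_{jl}=\tfrac12(1-i\sigma)e^{2i\nu_1(l-j)}+\tfrac12(1+i\sigma)e^{2i\nu_2(l-j)},\qquad A=(1-\kappa)I+\kappa A^0 .$$
The two matrices of exponentials are Hermitian positive semidefinite. Passage to the real representation preserves adjoints, products and norms. Thus for $0<\kappa<1$ the matrix $A$ satisfies (A), has identity diagonal blocks, and has $\sigma(A)\le\sigma$.

Put $\zeta=e^{2i\theta}$ and consider
$$y^{k+1/2}=\zeta^k\mathbf 1,\qquad y^k=\frac{\bar\omega\,\zeta^k}{\zeta-1+\bar\omega}\,\mathbf 1. \tag{5.2}$$
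These vectors obey $y^{k+1}=(1-\bar\omega)y^k+\bar\omega y^{k+1/2}$. With $F(\theta)$ formed from the complex matrix $A$, (4.5) gives
$$g^k=(b-i\cot\theta)^{-1}\big(bI+F(\theta)\big)y^{k+1/2}.$$
By (3.1), $F(\theta)\mathbf 1=-[\kappa(\sigma Y+iX)+i(1-\kappa)\cot\theta]\mathbf 1$. Hence $g^k=-G_\kappa\zeta^k\mathbf 1$, where $G_\kappa\to G$ as $\kappa\to1$. By (5.1), we can fix $\kappa<1$ with $G_\kappa\ne0$ and $|\arg G_\kappa|<\pi/n$.

Let each $P_j$ have the $n$ columns $1,\zeta,\dots,\zeta^{n-1}$. Take $s=0$ and $r=(\operatorname{Re}G_\kappa)\mathbf 1>0$, so that $z^*=0$ and $w^*=r$. The columns positively span the plane, so we can choose $z^0\ge0$ with $Pz^0=y^0$. The component of $r_j+P_j^Tg_j^k$ belonging to the column $\zeta^h$ is
$$\operatorname{Re}G_\kappa-\operatorname{Re}(G_\kappa\zeta^{k-h}).$$
It vanishes if $h\equiv k\pmod n$ and is positive otherwise. By induction on $k$ and $j$, the unit vector for the column $\zeta^k$ solves (4.1), and by Lemma 1 it is the only solution. The algorithm therefore follows (5.2). Q.E.D.

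**Remark.** Case 1 occurs in a transshipment model with only two regions. Take both regional matrices equal to $A/2$, unit costs in both directions, and price intercepts whose difference is the vector $s$ above. Flows on the return route that start at zero remain zero, and the forward flows alternate as described.

**Remark.** The term $\sigma^2$ is caused by the sign constraints. For the equations $Ay=0$, block SOR with the constant parameter $\bar\omega$ converges whenever $b>\sigma\chi$, however large $\sigma$ is. Indeed, (3.3) gives $R(\sigma x)\le\sigma\chi$. By Proposition 3 and continuity, $bI+F(\theta)$ is then nonsingular for $0<\theta\le\pi/2$. As $A$ is also nonsingular, (4.5) shows that the iteration matrix has no eigenvalue of modulus one. The same holds for every $(1-\lambda)I+\lambda A$ with $0\le\lambda\le1$, and for $\lambda=0$ the only eigenvalue is $1-\bar\omega$. The spectral radius therefore stays below one.

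## 6. CONCLUSION

We have shown that the hybrid method, with a suitable fixed relaxation parameter, solves every feasible problem (2.1) whose matrix $A$ is positive definite with symmetric diagonal blocks. Over the problems with $m$ commodities and asymmetry at most $\sigma\le1$, the critical parameter is exactly $2/(1+\sigma\cot(\pi/2m))$. We make no claim about the critical value itself.

For $\sigma>1$ the critical parameter is of order $1/(m\sigma^2)$, and its exact value remains open. The example that forces this order does not use a node-arc incidence matrix, so the network models may admit a wider range when $\sigma$ is large. We have also made no attempt to optimize the constant $K$ in the rate.
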